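# Cross-Silo Federated Learning with Byzantine Clients: A Computational Barrier at Three Silos

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-tier networks in which $N$ silos hold different features of the same $M$ samples, and each silo spreads its samples over $K$ clients in its own way. Through its embeddings, a faulty client corrupts the gradients of honest clients in other silos. We determine how well a model can be trained when the partitions are independent and random and a fraction $\alpha<1/2$ of every silo is Byzantine. With unlimited computation, the error vanishes once $M$ is large compared with $K$. In polynomial time, it falls in steps as $M$ grows. For $M=K^c$ and $s=\lfloor 2c\rfloor+1$, with $c>1$ and $2c$ not an integer, we give an algorithm whose error is $O(\binom Ns\alpha^s)$ for small $\alpha$ and vanishes when $c>N/2$. Under the sparse learning parity with noise assumption, no efficient protocol improves on the order $\alpha^s$ when $s\le N$, even for logistic regression with one binary feature per silo. For mean estimation, an unconditional bound against low-degree polynomials also matches the leading constant.

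## 1 Introduction

Federated learning trains a model on data that stays with its owners. In the horizontal setting the owners hold different samples, and in the vertical setting they hold different features. Das, Castiglia, Wang, and Patterson [9] combined the two. In their model, each silo owns a block of features and consists of a hub and many clients, among which the samples are divided. Their algorithm, Tiered Decentralized Coordinate Descent (TDCD), routes per-sample embeddings through the hubs so that each client can compute gradients for its silo's block of parameters.

A distinctive feature of this model is that the silos need not divide the samples in the same way. Consider a bank, an insurer, and a hospital group that jointly train a risk model. The customers of one bank branch are scattered over many insurance offices and many clinics. If some branches are compromised, their false embeddings reach all of those offices and clinics, which then compute false gradients in good faith. The usual defense is to discard unusual client updates at the server. It relies on most updates being correct, and here possibly none is.

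We therefore ask how many faulty clients such a network can tolerate, and what the mismatch between its partitions does to the answer. We call a sample *clean* if all $N$ of its clients are honest. When a fraction $\alpha$ of each silo is faulty, only about $(1-\alpha)^NM$ samples are clean. Treating the rest as generic outliers gives error of order $N\alpha$, and gives nothing once $(1-\alpha)^N\le1/2$. However, the bad samples are all explained by a short list of clients. The question is whether this structure can be used, and whether it can be used efficiently.

Our contributions are as follows.

1. We show that independent partitions allow vanishing error for every $\alpha<1/2$, at a rate $\sqrt{K/M}$ that is optimal up to a logarithm in fixed dimension. With identical partitions, vanishing error is impossible once $\alpha\ge1/(2N)$.
2. We give a polynomial-time variant of TDCD. With somewhat more than $K^{(s-1)/2}$ samples, its error is essentially $\binom Ns\alpha^s$. To leading order, this is the fraction of samples that have $s$ or more faulty clients.
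3. We prove that the order $\alpha^s$ is optimal for efficient protocols with polynomially fewer than $K^{s/2}$ samples, assuming sparse learning parity with noise (LPN) is hard. Thus a gap between statistics and computation opens at three silos.
4. We prove a low-degree lower bound that matches the constant $\binom Ns$. Together with the algorithm, it places the efficient breakdown point between $s/(8N)$ and $s/(N+s)$.

### 1.1 Related Work

Byzantine-robust aggregation is well studied for horizontal learning [7, 20]. There, a fault affects only the faulty client's own update. Poisoning attacks on vertical learning appear in, for example, [16]. The spread of a few bad cells to most rows of a data matrix is known in robust statistics [4], but that model has no clients that group the cells. We know of no earlier guarantee for faulty clients under mismatched partitions.

The closest work concerns estimating the density of a random graph whose nodes are corrupted. Acharya et al. [1] introduced this problem. Chen, Ding, Hua, and Tiegel [8] obtained near-optimal error and breakdown point $1/2$ in polynomial time, using sum-of-squares certificates. An edge has two endpoints, so this is the analogue of $N=2$, and our two-silo bound is in the same spirit. Our main results concern $N\ge3$. We show that efficient near-optimal estimation does not extend to this case, and we determine what replaces it.

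We borrow several tools. Comparing two large subsets of the data is the idea of resilience [18]. The $K^{i/2}$ bound for random degree-$i$ polynomials is due to work on refutation and tensor completion [3, 6], and we prove the version that we need. Reducing vector means to bounded scalar means through a frame follows [11]. Hiding a planted structure from low-order marginals is the mechanism behind hard planted constraint problems [12]. Sparse LPN goes back to [2], and its version over larger fields is used in [10] and studied in [5]. For the low-degree method, see [14].

### 1.2 Paper Outline

Section 2 gives the system and fault models. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 contains the lower bounds, and Section 6 concludes. All proofs are in Appendix A.

## 2 System Model and Problem Formulation

### 2.1 System Architecture and Faults

There are $N\ge2$ silos, each with an honest hub and $K\ge2$ clients. The dataset is arbitrary and has $M$ samples. The features of sample $p$ in silo $j$, together with its label, are stored at client $\kappa_j(p)\in[K]$. Unless stated otherwise, the $\kappa_j(p)$ are independent, uniform, and independent of the data. This is the independent-assignment version of the random partitions in the experiments of [9]. The hubs know the tuples $\kappa(p)=(\kappa_1(p),\dots,\kappa_N(p))$.

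An adversary sees the data and the partitions. It then chooses a set $B_j$ of at most $\alpha K$ clients in each silo and controls their messages. We assume that $\alpha<1/2$ and that $\alpha K$ is an integer. Sample $p$ is clean if $\kappa_j(p)\notin B_j$ for all $j$. Asymptotic statements refer to $K\to\infty$ with $N$ and $\alpha$ fixed.

### 2.2 Loss Function and Goal

As in [9], the model is $\theta=(\theta_1,\dots,\theta_N)\in\mathbb R^D$ with $\theta_j\in\mathbb R^{D_j}$, and the objective is

$$\mathcal L(\theta)=\frac1M\sum_{p=1}^M\ell_p(\theta),\qquad \ell_p(\theta)=\ell\Big(\sum_{j=1}^Nh_j(\theta_j;X_j^{(p)});\,y^{(p)}\Big).$$

The objective always refers to the true data. A protocol *attains error* $e$ on a class of datasets if, for every dataset in the class and every adversary, its output satisfies $\|\nabla\mathcal L(\hat\theta)\|\le e$ with probability at least $2/3$.

After one TDCD exchange of embeddings, client $\kappa_j(p)$ can compute the block gradient $\nabla_{(j)}\ell_p(\theta)$, and the result is correct if $p$ is clean. This leads to the following *mean estimation problem*. A vector $v\in[-1,1]^M$ is reported as $\hat v\in[-1,1]^M$, with $\hat v_p=v_p$ for all clean $p$. The hub must estimate $\mu(v)=\frac1M\sum_pv_p$.

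## 3 Proposed Algorithm

The estimator is a game. One player discards $\alpha K$ clients per silo to make the mean of the remaining samples small. The other does the same to make it large. Either player could discard the faulty clients, so neither can move the value far from the truth. To solve the game efficiently, we relax both players' choices.

Fix an order $s\in\{3,\dots,N+1\}$ and a tolerance $\varepsilon>0$. Let $\rho=\binom Ns\alpha^s$, so that $\rho=0$ when $s=N+1$. Introduce a variable $z_{k,j}$ that indicates whether client $k$ of silo $j$ is discarded, and reduce polynomials using $z_{k,j}^2=z_{k,j}$.

Let $\mathcal P$ be the set of *pseudo-expectations*. These are the linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $2N$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}u^2\ge0$ whenever $\deg u\le N$. For a tuple $\kappa\in[K]^N$, put $Z_\kappa=\sum_jz_{\kappa_j,j}$ and

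$$W(\kappa)=\tilde{\mathbb E}\prod_{j}(1-z_{\kappa_j,j}),\qquad V(\kappa)=\tilde{\mathbb E}\binom{Z_\kappa}{s}.$$

Here $W(\kappa)$ is the weight kept on a sample with tuple $\kappa$. The strategy set $\mathcal C$ consists of those $\tilde{\mathbb E}\in\mathcal P$ that satisfy

$$\tilde{\mathbb E}\Big[\Big(\sum_kz_{k,j}-\alpha K\Big)u\Big]=0\quad\text{for all } j \text{ and all } u \text{ with }\deg u<N,\tag{1}$$

$$\frac1M\sum_pV(\kappa(p))\le\rho+\varepsilon.\tag{2}$$

Constraint (1) is the budget. Constraint (2) limits the number of samples that are discarded $s$ times over. For a trial value $m\in[-1,1]$, define

$$\Gamma(m)=\min_{\tilde{\mathbb E}\in\mathcal C}\ \max_{\tilde{\mathbb E}'\in\mathcal C}\ \frac1M\sum_pW(\kappa(p))\,W'(\kappa(p))\,(\hat v_p-m)+(-1)^s\rho\,m.\tag{3}$$

The last term centers the error, which saves a factor of two.

**Algorithm 1: Robust mean**

1. Set $[m_-,m_+]=[-1,1]$ and $H=\lceil\log_2M\rceil$. If $\mathcal C$ is empty, return $0$.
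2. Repeat $H+1$ times: let $m$ be the midpoint and compute $\Gamma(m)$ to within $\varepsilon$. If the result is positive, set $m_-=m$. Otherwise, set $m_+=m$.
3. Return $m_-$.

The game (3) is bilinear over a bounded set defined by a semidefinite program of size $K^{O(N)}$. Standard convex optimization therefore solves it in time $\mathrm{poly}(K^N,M,1/\varepsilon)$. As is customary, we ignore exponentially small numerical errors.

To handle vectors, let $F_j$ be the $D_j\times n_j$ matrix whose columns are a four-wise independent family of sign vectors, divided by $n_j$. Explicit families with $n_j=O(D_j^2)$ exist. Let $G_j$ bound the norms of the per-sample block gradients. By Lemma 4, every $g$ with $\|g\|\le G_j$ equals $2G_jF_ja$ for some $a\in[-1,1]^{n_j}$. Let $a(g)$ be the solution of least Euclidean norm.

**Algorithm 2: Robust TDCD.** For $r=0,\dots,R-1$, in each silo $j$:

1. The hub sends $\theta_j^r$ to its clients. Embeddings of all samples are exchanged as in TDCD.
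2. Each client sends its hub $\nabla_{(j)}\ell_p(\theta^r)$ for each of its samples. The hub replaces missing or oversized reports by zero and obtains vectors $\hat g_p$.
3. The hub applies Algorithm 1 to each coordinate of $(a(\hat g_p))_{p\le M}$ and obtains $\hat a$.
4. The hub sets $\theta_j^{r+1}=\theta_j^r-(2G_j/L)F_j\hat a$, where $L$ is the smoothness constant.

**Remark 1.** Algorithm 2 uses full batches and one local step, and it reveals per-sample gradients to the client's own hub. It is therefore more costly and less private than TDCD. Its purpose is to show what polynomial time permits. Our lower bounds allow any number of local steps and even allow clients to upload raw data.

## 4 Convergence Analysis

We begin with mean estimation. Below, $C_N$ and $c_N$ denote positive constants that depend only on $N$.

**Theorem 1.** *Let $3\le s\le N+1$ and $\rho<(1-2\alpha)^N$. Let $\mathcal V\subset[-1,1]^M$ be a finite set chosen independently of the partitions, let $0<\delta<1$, and put*

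$$\varepsilon=C_N\sqrt{\frac{K^{(s-1)/2}\log K+\log(|\mathcal V|/\delta)}{M}},\qquad \tau=\frac{\rho+6\varepsilon}{(1-2\alpha)^N-\rho}.\tag{4}$$

*With probability at least $1-\delta$, simultaneously for all $v\in\mathcal V$ and all adversaries, Algorithm 1 returns a value within $\tau$ of $\mu(v)$.*

*If $s=N+1$ and both players instead search exhaustively over actual sets of $\alpha K$ clients per silo, the same holds with $K$ in place of $K^{N/2}\log K$.*

For training, we make two assumptions. The loss need not be convex.

**Assumption 1.** $\nabla\mathcal L$ is $L$-Lipschitz, and $\mathcal L\ge\mathcal L_{\inf}$.

**Assumption 2.** $\|\nabla_{(j)}\ell_p(\theta)\|\le G_j$ for all $j,p,\theta$. We write $G^2=\sum_jG_j^2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, let $s$ and $\alpha$ be as in Theorem 1, and define $\varepsilon$ and $\tau$ by (4) with $D\log(2RDM)$ in place of $\log|\mathcal V|$. With probability at least $1-\delta$, against every adversary, Algorithm 2 satisfies*

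$$\frac1R\sum_{r=0}^{R-1}\|\nabla\mathcal L(\theta^r)\|^2\le\frac{2L(\mathcal L(\theta^0)-\mathcal L_{\inf})}{R}+4G^2\tau^2.$$

*The same holds for the exhaustive variant, with its smaller $\varepsilon$.*

The dimension enters only through $\varepsilon$, which vanishes as $M$ grows. What remains is a floor $\tau=\binom Ns\alpha^s(1+O_N(\alpha))$. Each further factor of $\sqrt K$ in the sample size removes one more power of $\alpha$, and the floor disappears at $s=N+1$. By Markov's inequality, a uniformly chosen iterate attains error $O(G\tau)$ when $R$ is large and $\delta$ is small.

**Remark 2.** For $N=2$, the choice $s=3$ has no floor. In fixed dimension, the error is $\tilde O(\sqrt{K/M})$ for every $\alpha<1/2$, in polynomial time.

**Remark 3.** Let $s\le N$ and $\alpha\le s/(8N)$. Then $(1-2\alpha)^N\ge(3/4)^s$ and $\rho\le(e/8)^s$, so $\tau\le2^{-s}+O_N(\varepsilon)$. For large $s$, this covers cases in which only an exponentially small fraction of the samples is clean.

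**Remark 4.** For the squared loss, $\nabla_{(j)}\ell_p=\sum_i(\nabla h_j)^\top(h_i-y^{(p)}/N)$, and each term involves at most two silos. Suppose these terms are bounded and the embeddings are forwarded separately. Then Remark 2 applies to each term, and there is no floor for any $N$. The next section shows that the logistic loss behaves differently.

## 5 Lower Bounds

We use the *logistic class*, in which each silo holds one feature $x_j\in\{0,1\}$, the label is $y\in\{0,1\}$, $h_j=\theta_jx_j$, and $\ell(u;y)=\log(1+e^u)-yu$. It satisfies Assumptions 1 and 2 with $L=N/4$ and $G_j=1$. In all our attacks, faulty clients change only their own features and then follow the protocol.

### 5.1 Unlimited Computation

**Theorem 3.** *Fix $\alpha\in(0,1/2)$, and let $K$ be large and $M\ge K$. On the logistic class:*

*(a) no protocol attains error $c_N\alpha\sqrt{K/M}$;*

*(b) if all silos use the same partition and $\alpha\ge1/(2N)$, no protocol attains error $c_N$.*

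Part (a) adapts the usual lower bound for horizontal learning [20] and matches the exhaustive variant. Part (b) shows that the tolerance of $1/2$ comes from the mismatch between partitions.

### 5.2 Polynomial Time

**Assumption 3 (sparse LPN).** Fix $s\ge3$, a prime $q$, and $\nu>0$. Let $w$ be uniform in $\mathbb F_q^n$. Draw $\lfloor n^{s/2-\nu}\rfloor$ independent pairs $(a,b)$, where $a$ is uniform among vectors with exactly $s$ nonzero entries. In the planted case, $b=\langle a,w\rangle$ with probability $1/2$ and is otherwise uniform. In the null case, $b$ is always uniform. Every polynomial-size circuit distinguishes the two cases with advantage $o(1)$.

**Theorem 4.** *Let Assumption 3 hold. Fix $3\le s\le N$, $\alpha\in(0,1/2)$, and $\nu>0$, and let $K\le M\le K^{s/2-\nu}$. Then no polynomial-time protocol attains error $c_N\alpha^s$ on the logistic class for infinitely many $K$.*

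Table 1 combines Theorems 2–4. Its last row holds for all $\alpha<1/2$, because the trivial bound $G$ is already $O_N(\alpha^s)$ when $\alpha>s/(8N)$.

**Table 1.** Best error on the logistic class for $M=\lfloor K^c\rfloor$, $c>1$, and fixed $0<\alpha<1/2$.

| Partitions | Computation | Range | Error |
|---|---|---|---|
| Identical | Unlimited | $\alpha\ge1/(2N)$ | $\Theta_N(1)$ |
| Independent | Unlimited | $c>1$ | $\tilde\Theta(\sqrt{K/M})$ |
| Independent | Polynomial | $c>N/2$ | $o(1)$ |
| Independent | Polynomial | $c<N/2$, $2c\notin\mathbb Z$ | $\Theta_N(\alpha^{\lfloor2c\rfloor+1})$, under Assumption 3 |

### 5.3 The Leading Constant and the Breakdown Point

For mean estimation we prove a sharper bound against a restricted class of tests. Let each silo hold one feature $x_j\in\{\pm1\}$, and let $v_p=\prod_jx_j^{(p)}$. This is a function of $\sum_jx_j^{(p)}$, so it has the form of $\ell_p$. Let $Q_0$ be the joint law of the partitions and uniformly random features.

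**Theorem 5.** *Fix $3\le s\le N$ and $0<\alpha_0<\alpha$, and put*

$$\lambda=\min_{0\le i\le s}\ \prod_{l=0}^{i-1}\frac{\alpha_0(N-l)}{(1-\alpha_0)(s-l)}.$$

*There are two sample distributions, with $\mathbb Ev_p=\pm\lambda$, and attacks on them that are within budget with probability $1-o(1)$, whose observed laws $Q_\pm$ have the following property. If $M\Delta^{s/2-1}=o(K^{s/2})$, then*

$$|\mathbb E_{Q_\pm}T-\mathbb E_{Q_0}T|\le o(1)\,(\mathbb E_{Q_0}T^2)^{1/2}$$

*for every polynomial $T$ of degree at most $\Delta$ in the reported features. The coefficients of $T$ may depend arbitrarily on the partitions.*

An estimator with error bounded below $\lambda$ would distinguish one of $Q_\pm$ from $Q_0$. For $M\le K^{s/2-\nu}$, polynomials of degree $K^{\Omega(1)}$ cannot do so in the above sense. Two cases are of interest.

- If $\alpha_0\le1/(N-s+2)$, every factor is at most one, so $\lambda=\binom Ns(\frac{\alpha_0}{1-\alpha_0})^s$. Letting $\alpha_0\uparrow\alpha$ matches Theorem 1 up to a factor $1+O_N(\alpha)$.
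- If $\alpha_0\ge s/(N+s)$, every factor is at least one, so $\lambda=1$, the error of always answering zero. With Remark 3, this places the breakdown point between $s/(8N)$ and $s/(N+s)$, where the upper end is in the low-degree sense. Both ends are of order $\log M/(N\log K)$.

## 6 Conclusion

Mismatched partitions raise the statistical tolerance of a two-tier network to one half of every silo. With three or more silos, faulty clients can hide part of their effect from efficient algorithms, and the order of the remaining error is set by $\log M/\log K$. The hardness for general protocols rests on sparse LPN, and the sharp constant is proved only against low-degree tests. It remains open to treat data-dependent partitions and to reach the same error without revealing per-sample gradients.

## Appendix A: Proofs of the Theorems and Supporting Lemmas

We write $\lesssim$ for inequality up to a factor depending only on $N$, and $\mathbb E_\kappa$ for the average over $\kappa\in[K]^N$. Enlarging the fault sets only reduces the set of clean samples, so in the upper bounds we assume $|B_j|=\alpha K$. Let $I_B(\kappa)=\prod_j\mathbf 1[\kappa_j\notin B_j]$. Evaluation at the indicator vector of $B$ is an element of $\mathcal P$ that satisfies (1) and has $W=I_B$.

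Every $\tilde{\mathbb E}\in\mathcal P$ has two properties.

**(P1)** It is nonnegative on every nonnegative function of at most $N$ variables. Such a function is the square of a polynomial in the same variables.

**(P2)** If $u,u'$ are vectors of $n$ monomials of degree at most $N$, then $|\tilde{\mathbb E}\,u^\top Au'|\le n\|A\|$. Indeed, $(f,g)\mapsto\tilde{\mathbb E}fg$ is positive semidefinite, and by (P1) each such monomial has norm at most one.

### A.1 Proof of Supporting Lemmas

The first lemma replaces $W$ by a polynomial of degree $s-1$. Define

$$U(\kappa)=\sum_{|S|<s}(-1)^{|S|}\,\tilde{\mathbb E}\prod_{j\in S}z_{\kappa_j,j},$$

where $S$ ranges over subsets of $[N]$. By (P1), $|U|\le2^N$.

**Lemma 1.** *We have $W=U+(-1)^sY$ with $0\le Y\le V$. If (1) holds, then $\mathbb E_\kappa V=\rho$ and $\mathbb E_\kappa[I_BU]\ge(1-2\alpha)^N-\rho$.*

*Proof.* For an integer $Z\ge0$,

$$\mathbf 1[Z=0]-\sum_{i<s}(-1)^i\binom Zi=(-1)^s\,\mathbf 1[Z\ge1]\binom{Z-1}{s-1}.$$

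The unsigned right side lies between $0$ and $\binom Zs$, so (P1) gives the first claim. By (1), the average of $\tilde{\mathbb E}\prod_{j\in S}z_{\kappa_j,j}$ over $\kappa$ is $\alpha^{|S|}$, so $\mathbb E_\kappa V=\rho$. Using (1) again,

$$\mathbb E_\kappa[I_BW]=\tilde{\mathbb E}\prod_j\Big(1-2\alpha+\frac1K\sum_{k\in B_j}z_{k,j}\Big)\ge(1-2\alpha)^N.$$

The inequality holds because all coefficients in the expansion are nonnegative and (P1) applies to each monomial. Finally, $\mathbb E_\kappa[I_BY]\le\rho$. ∎

**Lemma 2.** *Let $\xi_p$ be independent uniform signs, and let $S\subseteq[N]$ have size $i\le s-1$. Then*

$$\mathcal R:=\mathbb E\sup_{\tilde{\mathbb E}\in\mathcal P}\Big|\frac1M\sum_p\xi_p\,\tilde{\mathbb E}\prod_{j\in S}z_{\kappa_j(p),j}\Big|\lesssim\sqrt{\frac{K^{(s-1)/2}\log K}{M}}.$$

*Proof.* For $i\le1$, grouping the samples by client gives $\mathcal R\le\sqrt{K/M}$, which suffices since $s\ge3$. For $i\ge2$, put $\Lambda=\log K$ and $x=M/(K^{i/2}\Lambda)$. We show that $\mathcal R\lesssim x^{-1/2}$. As $\mathcal R\le1$, we may assume $x\ge1$.

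We use the matrix Bernstein inequality [19, Theorem 6.1.1]. For independent centered matrices $A_p$ of dimensions $K^{O(N)}$ with $\|A_p\|\le\beta$,

$$\mathbb E\Big\|\sum_pA_p\Big\|\lesssim\sqrt{\Sigma\Lambda}+\beta\Lambda,\qquad\Sigma=\max\Big\{\Big\|\sum_p\mathbb EA_pA_p^\top\Big\|,\Big\|\sum_p\mathbb EA_p^\top A_p\Big\|\Big\}.\tag{5}$$

*Even case, $i=2l$.* Let $n=K^l$. Split the $S$-coordinates of $\kappa(p)$ into two halves $a_p,b_p\in[n]$, and put $E_p=e_{a_p}e_{b_p}^\top$. The polynomial is $u^\top(\sum_p\xi_pE_p)u'$, where $u,u'$ list the monomials of the two halves. Here $\Sigma=M/n$, so (P2) and (5) give $\mathcal R\lesssim\frac nM(\sqrt{M\Lambda/n}+\Lambda)\lesssim x^{-1/2}$.

*Odd case, $i=2l+1$.* Split off one more coordinate $c_p\in[K]$, and define $n,E_p,u,u'$ from the rest. The polynomial is $f=\sum_kz_kf_k$, where $z_k$ are the variables of the extra silo and $f_k=\sum_{p:c_p=k}\xi_pu_{a_p}u'_{b_p}$. By Cauchy–Schwarz and (P2), applied to $u\otimes u$ and $u'\otimes u'$,

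$$(\tilde{\mathbb E}f)^2\le K\sum_k\tilde{\mathbb E}f_k^2\le K(M+n^2\|A\|),\qquad A=\sum_{p\ne p',\ c_p=c_{p'}}\xi_p\xi_{p'}\,E_p\otimes E_{p'}.\tag{6}$$

For $\mathcal I\subseteq[M]$, let $A_{\mathcal I}$ keep the terms with $p\in\mathcal I$ and $p'\notin\mathcal I$. The average of $A_{\mathcal I}$ over all $\mathcal I$ is $A/4$, so it suffices to bound $\mathbb E\|A_{\mathcal I}\|$ for fixed $\mathcal I$. Write

$$A_{\mathcal I}=\sum_{p\in\mathcal I}\xi_pE_p\otimes T_{c_p},\qquad T_k=\sum_{p'\notin\mathcal I,\ c_{p'}=k}\xi_{p'}E_{p'}.$$

Let $\beta=\max_k\|T_k\|$. Let $\beta'$ be the larger of the norms of $[T_1\cdots T_K]$ and $[T_1^\top\cdots T_K^\top]$. Applying (5) to the block-diagonal matrix of the $T_k$ and to these two matrices gives

$$\mathbb E\beta\lesssim\sqrt{M\Lambda/(nK)}+\Lambda,\qquad\mathbb E\beta'\lesssim\sqrt{M\Lambda/n}+\Lambda.$$

Conditional on the $T_k$, the summands of $A_{\mathcal I}$ are independent and centered, with norm at most $\beta$. They satisfy $\Sigma\le M\beta'^2/(nK)$, since

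$$\mathbb E\big[E_pE_p^\top\otimes T_{c_p}T_{c_p}^\top\big]=\frac1{nK}\,\mathrm{Id}\otimes\sum_kT_kT_k^\top,$$

and similarly for the transpose. Using (5) and $M=xn\sqrt K\Lambda$,

$$\mathbb E\|A_{\mathcal I}\|\lesssim\sqrt{\frac{M\Lambda}{nK}}\,\mathbb E\beta'+\Lambda\,\mathbb E\beta\lesssim(x+\sqrt x+1)\Lambda^2\lesssim x\Lambda^2.$$

Now (6) gives $\mathcal R^2\lesssim K/M+Kn^2x\Lambda^2/M^2\lesssim1/x$. ∎

**Lemma 3.** *With $\varepsilon$ as in (4), the following hold with probability at least $1-\delta$. Every $B$ defines an element of $\mathcal C$. Moreover, for all $B$, all $\tilde{\mathbb E}\in\mathcal P$, and all $v\in\mathcal V\cup\{\mathbf 1\}$,*

$$\Big|\frac1M\sum_pv_p\,(I_BU)(\kappa(p))-\mu(v)\,\mathbb E_\kappa[I_BU]\Big|\le\varepsilon.\tag{7}$$

*Proof.* There are at most $2^{NK}$ choices of $B$. For each, the associated $V$ lies in $[0,2^N]$ and has mean $\rho$. Hoeffding's inequality and a union bound give (2) for all $B$.

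Now fix $B$ and $v$, and consider the supremum over $\mathcal P$ of the left side of (7). The subtracted term is the expectation of the first. Symmetrization introduces signs $\xi_p$ at the cost of a factor two. Conditional on the partitions, the contraction principle removes the multipliers $v_pI_B(\kappa(p))\in[-1,1]$ [15, Lemma 6.3 and Theorem 4.4]. Since $U$ has at most $2^N$ terms, Lemma 2 bounds the expected supremum by a constant times $\sqrt{K^{(s-1)/2}\log K/M}$.

Changing one tuple $\kappa(p)$ changes the supremum by at most $2^{N+1}/M$. McDiarmid's inequality and a union bound over $B$ and $v$ therefore add a term of order $\sqrt{(K+\log(|\mathcal V|/\delta))/M}$. ∎

**Lemma 4.** *We have $\|F_ja\|\le\|a\|_\infty$ for all $a$, and $F_j[-1,1]^{n_j}$ contains the ball of radius $1/2$.*

*Proof.* The support function of the convex set $F_j[-1,1]^{n_j}$ at a unit vector $x$ is $\mathbb E|\langle u,x\rangle|$, where $u$ is uniform in the sign family. Four-wise independence gives $\mathbb E\langle u,x\rangle^2=1$ and $\mathbb E\langle u,x\rangle^4\le3$. By Hölder's inequality, the support function lies in $[1/\sqrt3,1]$. ∎

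The last two lemmas serve the lower bounds. Call a family $(P_\gamma)_{|\gamma|\le1}$ of sample distributions *neutral for silo $j$* if the law of everything except $x_j$ does not depend on $\gamma$.

**Lemma 5.** *Suppose the family is neutral for every silo that contains a faulty client, and the true samples are i.i.d. $P_{\gamma_0}$. Let $\gamma_p$ be determined by the partitions and the fault sets, with $\gamma_p=\gamma_0$ for clean $p$. The faulty clients can change their features so that, given the partitions and fault sets, the samples are independent with laws $P_{\gamma_p}$.*

*Proof.* For each sample that is not clean, choose one of its faulty clients, say in silo $j$. It redraws $x_j$ from the conditional law under $P_{\gamma_p}$ given the rest of the sample. By neutrality, the rest already has the correct law. ∎

**Lemma 6.** *For $2\le s\le N$ there are a constant $c_1>0$ and a family $P_\gamma$ for the logistic class with the following properties.*

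*(i) It is affine in $\gamma$ and neutral for silos $1,\dots,s$.*

*(ii) For $|\gamma|\le1/2$, we have $\chi^2(P_\gamma\|P_{-\gamma})\le8\gamma^2$.*

*(iii) Suppose $|\gamma|\sqrt M\to\infty$ and a protocol attains error $c_1|\gamma|/2$. Then a test on its output accepts with probability at least $2/3-o(1)$ when the true data are i.i.d. $P_\gamma$, and at most $1/3+o(1)$ when they are i.i.d. $P_{-\gamma}$. For fixed rational $\gamma$, the test is efficient.*

*Proof.* Let $\sigma(u)=1/(1+e^{-u})$. Let $\theta^\circ$ have its first $s$ coordinates equal to $a$ and the rest zero. Under $P_0$, let $x$ be uniform and $y\sim\mathrm{Bernoulli}(\sigma(\langle\theta^\circ,x\rangle))$. With $\omega=\min P_0>0$, set

$$P_\gamma(x,y)=P_0(x,y)+\gamma\omega(-1)^{x_1+\dots+x_s}.$$

Property (i) is immediate. For (ii), $P_{-\gamma}\ge\omega/2$ gives $\chi^2\le\sum_{x,y}8\gamma^2\omega\le8\gamma^2$.

The population loss $\mathcal L_\gamma$ satisfies $\nabla\mathcal L_\gamma=\nabla\mathcal L_0+\gamma b$, where

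$$b(\theta)=\omega\sum_x(-1)^{x_1+\dots+x_s}\big(2\sigma(\langle\theta,x\rangle)-1\big)x.$$

Using $2\sigma(u)-1=1-2\sigma(-u)$ and $s\ge2$, we obtain

$$b_1(\theta^\circ)=\omega\,2^{N-s+1}\sum_{i=0}^{s-1}\binom{s-1}{i}(-1)^i\sigma(-a(i+1)).$$

The sum is $e^{-a}+O(e^{-2a})$. Fix $a$ large enough that it is nonzero, with $e^a$ an integer so that $P_0$ is rational. Then $\|b\|$ is bounded away from zero on a ball around $\theta^\circ$. Outside that ball, $\|\nabla\mathcal L_0\|$ is bounded away from zero, because $\mathcal L_0$ is strictly convex with minimizer $\theta^\circ$. Hence there is $c_1>0$ such that, for all $\theta$,

$$\max_\pm\|\nabla\mathcal L_{\pm\gamma}(\theta)\|\ge\max\{\|\nabla\mathcal L_0(\theta)\|,\,|\gamma|\|b(\theta)\|\}\ge c_1|\gamma|.$$

The sample space is finite and the per-sample gradients are bounded. Empirical and population gradients thus differ by $O(M^{-1/2})=o(|\gamma|)$ in probability, uniformly in $\theta$. The test accepts when $\|\nabla\mathcal L_\gamma(\hat\theta)\|\le\frac34c_1|\gamma|$, with the norm evaluated to accuracy $c_1|\gamma|/8$. ∎

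### A.2 Proof of Theorem 1

Assume the event of Lemma 3, and let $B$ be the true fault sets. Write $\mu=\mu(v)$ and $A_0=(1-2\alpha)^N-\rho$. Suppose one player in (3) plays $I_B$ and the other plays any element of $\mathcal C$, with associated functions $W,U,Y$. Only clean samples contribute, so we may replace $\hat v$ by $v$.

Put $A=\mathbb E_\kappa[I_BU]$ and $\bar Y=\frac1M\sum_p(I_BY)(\kappa(p))$. Lemma 1 and (2) give $A\ge A_0$ and $0\le\bar Y\le\rho+\varepsilon$. The payoff equals

$$\frac1M\sum_p(I_BU)(\kappa(p))(v_p-m)+(-1)^s\Big[\frac1M\sum_p(I_BY)(\kappa(p))\,v_p+(\rho-\bar Y)m\Big].$$

By (7), the first term is within $2\varepsilon$ of $(\mu-m)A$. The bracket has absolute value at most $\bar Y+|\rho-\bar Y|\le\rho+2\varepsilon$. Therefore

$$|\text{payoff}-(\mu-m)A|\le\rho+4\varepsilon.$$

Let $\tau_0=(\rho+5\varepsilon)/A_0$. If $m>\mu+\tau_0$, the minimizer can play $I_B$, so $\Gamma(m)<-\varepsilon$. If $m<\mu-\tau_0$, the maximizer can answer every move with $I_B$, so $\Gamma(m)>\varepsilon$.

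The bisection thus maintains $m_-\le\mu+\tau_0$ and $m_+\ge\mu-\tau_0$. It ends with $m_+-m_-\le1/M\le\varepsilon$, which gives $|m_--\mu|\le\tau$.

In the exhaustive variant, $\rho=0$ and $U=W=I_{B'}$ for an actual choice of sets $B'$. Hoeffding's inequality and a union bound over at most $4^{NK}$ pairs $(B,B')$ give (7) with the smaller $\varepsilon$. The rest of the proof is unchanged. ∎

### A.3 Proof of Theorem 2

The iterates depend on the partitions, so we first confine them to a fixed finite set. Algorithm 1 returns multiples of $2^{-H}$ in $[-1,1]$. Each coordinate of $F_j\hat a$ is then a multiple of $2^{-H}/n_j$ in $[-1,1]$. Over $R$ rounds, each coordinate of block $j$ lies in a fixed set of at most $2Rn_j2^H+1$ values.

Let $\mathcal V$ consist of the vectors $\big(a_i(\nabla_{(j)}\ell_p(\theta))\big)_{p\le M}$, over all $i$, all $j$, and all $\theta$ in the resulting grid. This set does not depend on the partitions, and $\log|\mathcal V|=O(D\log(2RDM))$.

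On the event of Theorem 1, each coordinate of $\hat a$ is within $\tau$ of the true mean of that coordinate. By linearity of $F_j$ and Lemma 4, the estimate of $\nabla_{(j)}\mathcal L(\theta^r)$ has error at most $2G_j\tau$. Hence $\theta^{r+1}=\theta^r-(\nabla\mathcal L(\theta^r)+e^r)/L$ with $\|e^r\|\le2G\tau$. Smoothness gives

$$\mathcal L(\theta^{r+1})\le\mathcal L(\theta^r)-\frac{\|\nabla\mathcal L(\theta^r)\|^2}{2L}+\frac{\|e^r\|^2}{2L}.$$

Summing over $r$ proves the theorem. ∎

### A.4 Proof of Theorem 3

We use Lemma 6 with $s=N$.

(a) Let $\gamma=\frac\alpha{20}\sqrt{K/M}$, and condition on the partitions. Suppose client $k$ of silo 1 holds $M_k$ samples. By (ii) and Pinsker's inequality, the laws of these samples under $P_\gamma$ and $P_{-\gamma}$ are within total variation distance $2\gamma\sqrt{M_k}$. By neutrality, a maximal coupling conditional on the other features and the labels converts the first law into the second while changing only this client's features.

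The expected number of clients that make a change is at most $2\gamma\sum_k\sqrt{M_k}\le2\gamma\sqrt{KM}=\alpha K/10$. The attack is therefore within budget with probability at least $9/10$. Its result has the law of a fault-free run on $P_{-\gamma}$. If a protocol attained error $c_1\gamma/2$, then (iii) would give $2/3-1/10\le1/3+o(1)$, a contradiction.

(b) The common partition has $K$ groups. Split them into two halves of at most $N\alpha K$ groups each. The adversary can place one faulty client in every group of either half while staying within each silo's budget. By Lemma 5, it can convert the first half from $P_1$ to $P_{-1}$, or the second half from $P_{-1}$ to $P_1$. The two attacks produce the same law, which contradicts (iii) with $\gamma=1$. ∎

### A.5 Proof of Theorem 4

Choose a prime $q\in(1/\alpha,2/\alpha]$. Define $\phi:\mathbb F_q\to[-1,1]$ by $\phi(0)=1$ and $\phi(b)=-1/(q-1)$ for $b\ne0$. Then $\phi$ has mean zero under the uniform law. For $\zeta=e^{2\pi\mathrm i/q}$, it also satisfies $\phi(b)=\mathbb E_t\zeta^{tb}$, where $t$ is uniform in $\mathbb F_q\setminus\{0\}$. Consequently, for independent uniform nonzero $a_1,\dots,a_s$,

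$$\mathbb E_a\,\phi\Big(\sum_ja_jw_j\Big)=\mathbb E_t\prod_j\mathbb E_{a_j}\zeta^{ta_jw_j}=\prod_j\phi(w_j).\tag{8}$$

*The reduction.* Take a sparse LPN instance with $n=sK$ variables and $\lfloor n^{s/2-\nu/2}\rfloor$ equations. Identify the variables with the clients of silos $1,\dots,s$. A constant fraction of the equations involve exactly one client from each of these silos, so with probability $1-o(1)$ we can keep $M$ such equations.

The support of equation $p$ defines $\kappa_1(p),\dots,\kappa_s(p)$, and we draw the remaining coordinates uniformly. These tuples are independent and uniform. Fix a sign $\eta\in\{\pm1\}$. Using the family of Lemma 6, draw sample $p$ from $P_{\eta\phi(b_p)}$, where $b_p$ is the right side of equation $p$. Discard the equations, and simulate the protocol on the resulting network.

*Null case.* The family is affine and $\phi$ has mean zero. The samples are therefore i.i.d. $P_0$ and independent of the partitions, for either sign $\eta$.

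*Planted case.* Condition on the secret $w$ and the partitions. By (8) and affinity, the samples are independent with laws $P_{\gamma_p}$, where

$$\gamma_p=\frac\eta2\prod_{j\le s}\phi(w_{\kappa_j(p),j}).$$

Declare the clients with $w_{k,j}=0$ faulty. Since $1/q<\alpha$, this is within budget with probability $1-o(1)$. Every clean sample has $\gamma_p=\eta\gamma_0$, where

$$\gamma_0=\tfrac12\big(-\tfrac1{q-1}\big)^s,\qquad|\gamma_0|\ge\tfrac12(\alpha/2)^s.$$

By Lemma 5, the simulated run has the law of an attack on true data drawn i.i.d. from $P_{\eta\gamma_0}$.

Suppose a polynomial-time protocol attains error $c_1(\alpha/2)^s/4$ for infinitely many $K$. Along those $K$, the test in Lemma 6(iii) has acceptance probabilities that differ by at least $1/3-o(1)$ between the two signs in the planted case. In the null case, they are equal. For one of the signs, the test therefore distinguishes planted from null with advantage at least $1/6-o(1)$, contradicting Assumption 3. ∎

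### A.6 Proof of Theorem 5

*The attack.* Let $P_\gamma(x)=2^{-N}(1+\gamma\prod_jx_j)$. This family is neutral for every silo, and $\mathbb Ev_p=\gamma$. Make each client faulty independently with probability $\alpha_0$, which is within budget with probability $1-o(1)$.

Put $\varrho=\alpha_0/(1-\alpha_0)$. Let $a_i=\binom{N-i}{s-i}\varrho^{s-i}$ for $0\le i\le s$, and $a_i=0$ for $i>s$. For a fault pattern $z\in\{0,1\}^N$ with $|z|$ ones, define

$$\psi(z)=(-1)^{|z|}a_{|z|}\big/\max_ia_i\in[-1,1].$$

Since $a_l/a_{l+1}=\varrho(N-l)/(s-l)$ for $l<s$, we have $\psi(0)=\lambda$. Let $\psi_p$ be the value of $\psi$ on the fault pattern of sample $p$. By Lemma 5, true data from $P_{\pm\lambda}$ can be converted so that sample $p$ has law $P_{\pm\psi_p}$. This defines $Q_\pm$.

*Vanishing marginals.* Let $\pi(z)=(1-\alpha_0)^N\varrho^{|z|}$ be the law of a fault pattern. Then $\pi(z)\psi(z)$ is a constant multiple of

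$$\sum_{|S|=s}(-1)^{|z|}\,\mathbf 1[\operatorname{supp}z\subseteq S].$$

Each summand is orthogonal to every function of fewer than $s$ coordinates, as one sees by flipping a coordinate of $S$ on which the function does not depend. Hence

$$\mathbb E_\pi[\psi\mid z_J]=0\qquad\text{whenever }|J|<s.\tag{9}$$

*The likelihood ratio.* The density of $Q_\pm$ with respect to $Q_0$ is the average over fault sets of $\prod_p(1\pm\psi_pv_p)$, where $v_p$ now denotes the product of the reported features. Given the partitions, the products of distinct $v_p$ are orthonormal under $Q_0$. Products of more than $\Delta$ of them are orthogonal to $T$. By Cauchy–Schwarz,

$$\frac{|\mathbb E_{Q_\pm}T-\mathbb E_{Q_0}T|^2}{\mathbb E_{Q_0}T^2}\le\sum_{d=1}^{\Delta}\binom Md\,\mathbb E\,\Omega^d.\tag{10}$$

Here $\Omega=\mathbb E_\kappa[\psi(z(\kappa))\psi(z'(\kappa))]$, where $z$ and $z'$ are independent fault assignments and $z(\kappa)$ is the pattern on the tuple $\kappa$.

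Let $\hat\pi_j$ be the empirical law of $(z_{k,j},z'_{k,j})$ over $k\in[K]$, and let $e_j=\hat\pi_j-\mathbb E\hat\pi_j$. Then $\Omega$ is the integral of $\psi\otimes\psi$ against $\bigotimes_j(\mathbb E\hat\pi_j+e_j)$. Expand this product. The term with factors $e_j$ exactly for $j\in J$ vanishes by (9) if $|J|<s$. Otherwise it is at most $\prod_{j\in J}\|e_j\|_1$ in absolute value.

Since $\|e_j\|_1\le2$, we obtain $|\Omega|\lesssim\max_j\|e_j\|_1^s$. By Hoeffding's inequality, each $\|e_j\|_1$ is sub-Gaussian at scale $K^{-1/2}$. Therefore

$$\mathbb E|\Omega|^d\le\big(C_N(d/K)^{s/2}\big)^d.$$

With $\binom Md\le(eM/d)^d$, the right side of (10) is at most

$$\sum_{d\ge1}\big(eC_NM\Delta^{s/2-1}K^{-s/2}\big)^d=o(1).\qquad∎$$
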